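# Faster pricing and smaller networks for the arc-time-indexed formulation with piecewise linear costs

Claude

*Autonomous unpublished manuscript*

**Abstract** The arc-time-indexed formulation for scheduling $n$ jobs on $m$ identical machines over a horizon $T$ has on the order of $n^2T$ variables, against $nT$ for the time-indexed formulation. We ask whether the extra factor is needed to obtain its bound. For weighted tardiness, we show that its pricing problem, before cuts or branching on pair variables, can be solved exactly in $O(nT\log n)$ time, and that an equivalent formulation has $O(mnT)$ variables. For piecewise linear costs with a bounded number of pieces per job, convex or not, the bounds become $O(nT\log^4 n)$ and $O((m+\log n)nT)$. General costs behave differently, even if they are increasing and convex and $m=1$. A network with the same pseudo-schedules may then need $\Omega(n^2T/\log^2 n)$ arcs, and pricing in $O(n^{2-\delta}T)$ time would detect negative triangles in subcubic time.

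**Mathematics Subject Classification** 90C10 · 90B35 · 90C39

## 1 Introduction

Consider jobs $J=\{1,\dots,n\}$, $n\ge2$, that must be scheduled without preemption on $m$ identical machines between times $0$ and $T$. Job $j$ has an integral length $p_j\ge1$ and incurs an integral cost $f_j(C)$ if it completes at time $C\in\{0,\dots,T\}$. The total cost is to be minimized. We write $P=\sum_jp_j$ and assume $p_{max}\le T$ and $P\le mT$, which are necessary for feasibility.

A *breakpoint* of $f_j$ is an integer $0<b<T$ with $f_j(b+1)-f_j(b)\ne f_j(b)-f_j(b-1)$. The functions are given by their linear pieces, and $K$ denotes their total number of breakpoints. The main example is weighted tardiness, $f_j(C)=w_j(C-d_j)^+$ with integral $d_j$ and $w_j\ge0$, where $K\le n$. Earliness-tardiness costs and the weighted number of late jobs also have $K=O(n)$.

The time-indexed formulation [5] has $O(nT)$ variables, and its columns are priced in $O(nT)$ time [14]. Forbidding a job to follow itself does not change that running time [1]. The *arc-time-indexed formulation*, due to Pessoa, Uchoa, Poggi de Aragão and Rodrigues [10], Sourd [12], and Tanaka, Fujikuma and Araki [13], also forbids two consecutive jobs when interchanging them is preferable. On the single machine instances with 100 jobs in [10], it lowers the average gap from 0.540% to 0.023%. However, the preferred order depends on both jobs and on the time. The known dynamic programs therefore take $O(n^2T)$ time, which [10] names as one of two obstacles to column generation.

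Later work has dealt with this size in other ways. Oliveira and Pessoa [9] project the formulation onto time-indexed variables after fixing variables in the large space. Kowalczyk, Leus, Hojny and Røpke [8] obtain a different relaxation from decision diagrams and the ordering rules of Baptiste and Sadykov [2]. We know of no bound better than $O(n^2T)$ for pricing the arc-time-indexed formulation itself, or for the size of a formulation equivalent to it.

This paper asks whether exactly the same relaxation can be had at about the cost of the time-indexed one. The answer depends on the breakpoints:

- For convex costs there is an equivalent network with $KP+O(nT)$ arcs. For weighted tardiness and fixed $m$, this is the order of the time-indexed formulation. Without convexity, $O(KP+nT\log n)$ arcs suffice.
- Before cuts or branching on pair variables, pricing takes $O(nT\log n)$ time for weighted tardiness and $O((nT+Kp_{max})\log^4n)$ time in general, for any $m$. The arcs that survive the Lagrangean fixing of [10] can be listed without building the full network.
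- For general increasing convex costs, the size of the network cannot always be reduced by more than a factor $O(\log^2 n)$. Negative triangle detection reduces to pricing with such costs.

The first result rests on Smith's rule [11], which [2] also applies where costs are linear. The second rests on the observation that the interchange test compares a point with a line or a plane, so that standard geometric tools [3] apply. Running times count arithmetic operations and comparisons. We report no computational experiments.

## 2 Formulation and smaller networks

We first recall the network $G=(V,A)$ of [10]. Vertex $(j,t)$, for $j\in J$ and $p_j\le t\le T$, means that $j$ completes at time $t$. Vertices $(0,t)$ stand for an idle machine, with source $(0,0)$ and sink $(0,T+1)$. For $j\in J$ and $i\ne j$, arc $(i,j)^t$ goes from $(i,t)$ to $(j,t+p_j)$. It carries the *label* $(j,t)$, meaning that $j$ starts at $t$. The unlabeled arc $(i,0)^t$ goes from $(i,t)$ to $(0,t+1)$. Arcs with $i,j\in J$ are called *pair arcs*.

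Two rules remove arcs. Let $I_t=\{i\in J:p_i\le t\}$ and $J_t=\{j\in J:t+p_j\le T\}$. For $i\in I_t$ and $j\in J_t$ put

$$\Delta_{ij}^t=\big[f_j(t+p_j)-f_j(t+p_j-p_i)\big]-\big[f_i(t+p_j)-f_i(t)\big].$$

The interchange rule [10, Proposition 2] keeps exactly one of $(i,j)^t$ and $(j,i)^{t-p_i+p_j}$. It can be written as

$$(i,j)^t\in A\iff \Delta_{ij}^t<0,\ \text{ or }\ \Delta_{ij}^t=0\text{ and }j<i.\tag{1}$$

This is also correct for $i=j$, where there is no arc. Since costs are integral, for any $0<\varepsilon\le1/n$ we have

$$(i,j)^t\in A\iff f_j(t+p_j)-f_j(t+p_j-p_i)+\varepsilon j<f_i(t+p_j)-f_i(t)+\varepsilon i.\tag{2}$$

The shift rule [10, Proposition 3] applies for $p_j\le t<T$. It removes $(j,0)^t$ if $f_j(t)>f_j(t+1)$, and $(0,j)^{t-p_j+1}$ otherwise. What remains is $\sum_{i<j}(T+1-p_i-p_j)^+$ pair arcs and at most $(n+1)(T+1)$ other arcs. The label sequences of the source-sink paths of $G$ are the *pseudo-schedules*.

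Any acyclic network with a source, a sink and such labels on some arcs defines a formulation. Send an integral flow of value $m$, and let $y_j^t$ be the total flow on arcs labeled $(j,t)$. Then minimize $\sum_{j,t}f_j(t+p_j)y_j^t$ subject to $\sum_ty_j^t=1$ for all $j$. For $G$ this is the arc-time-indexed formulation.

A network is *equivalent* to $G$ if its source-sink paths have the same set of label sequences. By path decomposition, the two formulations then have the same feasible vectors $y$, and so do their linear relaxations.

**Proposition 1** *If all $f_j$ are convex, there is a network equivalent to $G$ with at most $KP+(4n+1)(T+1)$ arcs. For arbitrary costs there is one with $O(KP+nT\log n)$ arcs.*

*Proof* For $0<t<T$, $i\in I_t$ and $j\in J_t$, define the keys

$$\rho_i^t=\Big(\frac{f_i(t+1)-f_i(t)}{p_i},\,i\Big),\qquad \lambda_j^t=\Big(\frac{f_j(t+p_j)-f_j(t+p_j-1)}{p_j},\,j\Big),$$

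and compare them lexicographically. Call $(i,j,t)$ *regular* if $f_i$ is affine on $[t,t+p_j]$ and $f_j$ is affine on $[t+p_j-p_i,t+p_j]$. In that case $\Delta_{ij}^t/(p_ip_j)$ equals the first component of $\lambda_j^t-\rho_i^t$. By (1), a regular triple is an arc if and only if $\lambda_j^t<\rho_i^t$.

A breakpoint of $f_i$ lies in the interior of $[t,t+p_j]$ for at most $p_j-1$ values of $t$. Hence at most $KP$ triples violate the first condition of regularity. The involution $(i,j,t)\mapsto(j,i,t-p_i+p_j)$ exchanges the two conditions, and each of its orbits contains at most one arc. So there are at most $2KP$ irregular triples and at most $KP$ irregular arcs. We keep those arcs and replace the regular ones.

Suppose the costs are convex. Then $\Delta_{ij}^t/(p_ip_j)$ is at most the first component of $\lambda_j^t-\rho_i^t$ for every triple. Thus $\lambda_j^t<\rho_i^t$ always implies $(i,j)^t\in A$. For each $t$, create a vertex $u_j^t$ for each $j\in J_t$ and add:

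- a path of unlabeled arcs through these vertices, in decreasing order of $\lambda_j^t$;
- an arc labeled $(j,t)$ from $u_j^t$ to $(j,t+p_j)$;
- an unlabeled arc from $(i,t)$ to the first $u_j^t$ with $\lambda_j^t<\rho_i^t$, if there is one.

These at most $3n$ arcs lead from $(i,t)$ to $(j,t+p_j)$ exactly when $\lambda_j^t<\rho_i^t$. They restore all regular arcs and create no transition outside $A$.

For arbitrary costs, sort $J_t$ in the same way. Suppose $i$ is the first entry of $z$ irregular triples at time $t$. Then the jobs $j$ for which $(i,j)^t$ is a regular arc form at most $z+1$ intervals of that order. Create a vertex for every interval whose length is a power of two. Give it unlabeled arcs to its two halves or, if it is a singleton $\{j\}$, an arc labeled $(j,t)$ to $(j,t+p_j)$. This takes $O(n\log n)$ arcs. Every interval is the union of two such intervals, so $2(z+1)$ arcs leaving $(i,t)$ restore exactly its regular arcs. □

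The irregular arcs cannot be dropped. Take the instance of [10] with $p=(100,300,200)$, $d=(200,300,400)$ and $w=(6,3,2)$. Its optimal schedule uses $(1,2)^{100}$, which has $\Delta=-900$ although $\lambda_2^{100}>\rho_1^{100}$.

For weighted tardiness, Proposition 1 gives $O(mnT)$ arcs. With $n=100$ and $T=P=5050$, $G$ has 24.5 million pair arcs before any further reduction, and the new network has fewer than 2.6 million arcs in all. On one machine the ratio grows at least like $n/10$.

### 2.1 Weighted tardiness on many machines

Fix $t$, and put $a_j=(t+p_j-d_j)^+$, $b_i=(d_i-t)^+$ and $\varepsilon=1/(np_{max})$.

**Lemma 1** *For weighted tardiness, $i\in I_t$ and $j\in J_t$, we have $(i,j)^t\in A$ if and only if at least one of the following holds:*

$$w_ja_j+\varepsilon j<\varepsilon i,\tag{3a}$$
$$w_ja_j+\varepsilon j<w_i(p_j-b_i)+\varepsilon i,\tag{3b}$$
$$w_j+\varepsilon j<(w_i/p_i)(p_j-b_i)+\varepsilon i.\tag{3c}$$

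*Proof* Condition (2) reads

$$\min\{w_ja_j,\,w_jp_i\}+\varepsilon j<\max\{0,\,w_i(p_j-b_i)\}+\varepsilon i,$$

which is a disjunction of four inequalities. Two of them are (3a) and (3b). The third, $w_jp_i+\varepsilon j<\varepsilon i$, forces $w_j=0$ and so implies (3a). The fourth is $w_jp_i+\varepsilon j<w_i(p_j-b_i)+\varepsilon i$. By integrality, it is unchanged if $\varepsilon$ is replaced by $p_i\varepsilon\le1/n$. Division by $p_i$ then gives (3c). □

Each inequality in (3) says that a point determined by $j$, with abscissa $p_j$, lies below a line determined by $i$.

**Proposition 2** *For weighted tardiness with $\omega$ distinct weights, and any $m$, there is a network equivalent to $G$ with $O(\omega nT)$ arcs. For every fixed $\delta>0$ there is also one with $O(n^{4/3+\delta}T)$ arcs.*

*Proof* The first construction in Proposition 1 realizes with $3n$ arcs any relation that compares a key of $j$ with a key of $i$. Relation (3a) has this form. So does (3b) when restricted to the jobs $i$ of one weight. If $w_i=0$, then (3c) implies (3a). If $w_i>0$ and $j$ is restricted to one weight $w$, then (3c) is the lexicographic comparison

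$$(-p_j,\,j)<(-wp_i/w_i-b_i,\,i).$$

Hence $2\omega+1$ such relations describe the pair arcs at time $t$.

For the second bound we use Do [4, Theorem 1.3]. It states that a relation of bounded semialgebraic complexity between two sets of at most $n$ points in the plane is a union of complete bipartite graphs with $O(n^{4/3+\delta})$ vertices in total. This applies to each relation in (3), a line being given by its two coefficients. As in [6], replace each complete bipartite graph by a new vertex, with unlabeled entering arcs and labeled leaving arcs. □

### 2.2 Longer interchange rules

Dominance among more than two consecutive jobs is used in [13] to reduce the network. Imposing it on all paths gives a relaxation at least as strong as that of $G$.

Assume that the costs are nondecreasing, so that the shift rule leaves idle time only at the end. A run of consecutive jobs with a given start time is *best* if its jobs are distinct and no reordering is cheaper, or equally cheap and lexicographically larger. A pseudo-schedule is *$k$-optimal* if all its runs of at most $k$ jobs are best. Repeated reordering shows that some optimal schedule is $k$-optimal on every machine. The case $k=2$ is (1).

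**Proposition 3** *For nondecreasing costs and fixed $k\ge3$, the $k$-optimal pseudo-schedules are the label sequences of a network with $O(n^{k-1}(T+Kp_{max}))$ arcs.*

*Proof* Start from the network whose vertices record the time and the last $k-1$ jobs, or all jobs if there are fewer. It has $O(n^{k-1}T)$ arcs that append one of the first $k-1$ jobs or go to the sink. Since a part of a best run is best, its other arcs correspond to the best runs $(j_1,\dots,j_k)$.

Call an occurrence of a job *critical* if it completes within $kp_{max}$ of one of that job's breakpoints. Only $O(n^{k-1}Kp_{max})$ runs contain a critical occurrence, and we keep their arcs.

In any other run, each cost function involved is affine over the whole run. By Smith's rule, the run is best exactly when the keys $((f_j(C_j)-f_j(C_j-1))/p_j,\,j)$ strictly decrease, where $C_j$ is the completion time of the occurrence. Fix $j_2,\dots,j_{k-1}$ and their times. The conditions on $j_1$ and on $j_k$ are then independent. The corresponding arcs form a complete bipartite graph, which one new vertex and $2n$ arcs replace. There are at most $n^{k-2}T$ such graphs. □

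For weighted tardiness with $np_{max}=O(T)$, the three-job rule thus needs $O(n^2T)$ arcs, the order that $G$ uses for the two-job rule.

## 3 Pricing algorithm

We now price over $G$ without building it. We assume that the reduced costs of the pair arcs have the form

$$\bar c_{ij}^t=\alpha_i^t+\beta_j^t,\tag{4}$$

except on a given list $E$ of *exceptional* pair arcs. The reduced costs of exceptional arcs and of non-pair arcs are arbitrary, and $+\infty$ is allowed throughout. In the master of [10] without cuts, $E=\emptyset$, $\alpha=0$ and $\beta_j^t=f_j(t+p_j)-\pi_j$, where $\pi_j$ is the dual variable of job $j$.

Let $F(i,t)$ be the least reduced cost of a path from the source to $(i,t)$. Let $B(i,t)$ be the least reduced cost from $(i,t)$ to the sink. Computing $F$, with predecessors, solves the pricing problem.

Say that an affine function $\ell$ on $\mathbb R^d$ *covers* the point $(x,y)\in\mathbb R^d\times\mathbb R$ if $y<\ell(x)$. The following procedure reports to each point the functions that cover it, in a prescribed order. After any report, a point may *stop*.

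**Algorithm 1** Scan$(\mathcal L,Q)$, for an ordered list $\mathcal L$ of functions and a set $Q$ of points

- Let $Q'$ be the points of $Q$ that have not stopped and are covered by some function in $\mathcal L$;
- If $Q'=\emptyset$ Then return;
- If $|\mathcal L|=1$ Then report its function to each point of $Q'$;
- Else call Scan(first half of $\mathcal L$, $Q'$) and then Scan(second half of $\mathcal L$, $Q'$).

**Lemma 2** *Let $d\in\{1,2\}$ and $N=|\mathcal L|+|Q|\ge2$. If Algorithm 1 makes $s$ reports, it runs in $O((N+s)\log^dN)$ time.*

*Proof* Every point of $Q'$ receives a report during the call. Indeed, by induction it receives one from the first half if that half covers it. Otherwise it reaches the second half without having stopped, and is covered there.

Each report belongs to $O(\log N)$ nested calls. So the sizes $|Q'|$ sum to $O(s\log N)$ over all calls, and the sizes $|Q|$ to $O(N+s\log N)$. The sizes $|\mathcal L|$ sum to $O(N\log N)$.

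To find $Q'$, evaluate the upper envelope of $\mathcal L$ at the points of $Q$. For $d=1$ this takes linear time if the lines are also kept sorted by slope and the points by abscissa. Both orders are computed once and inherited by the subcalls. For $d=2$, construct the envelope by a three-dimensional convex hull algorithm and apply planar point location [3]. This takes $O((|\mathcal L|+|Q|)\log N)$ time. □

**Proposition 4** *Under (4), all values of $F$ and $B$ can be computed in time*

(a) *$O((nT+|E|)\log n)$ for weighted tardiness;*

(b) *$O((nT+Kp_{max})\log^4n+|E|\log^2n)$ for any costs with $K$ breakpoints.*

*Proof* Process the times $t$ in increasing order, so that the values $F(\cdot,t)$ are final when $t$ is reached. Exceptional arcs and non-pair arcs are treated one by one. It remains to find, for each $j\in J_t$,

$$\min\{F(i,t)+\alpha_i^t:\ i\in I_t,\ (i,j)^t\in A\setminus E\}.\tag{5}$$

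Order the jobs $i$ by nondecreasing $F(i,t)+\alpha_i^t$. After the exceptional arcs of time $t$ are sorted, membership in $E$ can be tested in $O(\log n)$ time.

(a) Run Algorithm 1 once for each relation in (3). The point of $j$ stops at its first report of a non-exceptional arc. By Lemma 1, the best of its three results is (5). Each run makes at most $n$ reports, plus one per exceptional arc of time $t$. Lemma 2 with $d=1$ gives the bound.

(b) Condition (2) is $h_j(p_i)<g_i(p_j)$, where

$$g_i(x)=f_i(t+x)-f_i(t)+\varepsilon i\qquad(1\le x\le\min\{p_{max},T-t\}),$$
$$h_j(x)=f_j(t+p_j)-f_j(t+p_j-x)+\varepsilon j\qquad(1\le x\le\min\{p_{max},t\}).$$

Cut the integer domain of each function at its breakpoints into disjoint intervals, called pieces. Let $N_t$ be the total number of pieces. A breakpoint of $f_j$ affects each of $g_j$ and $h_j$ for at most $p_{max}$ values of $t$, so

$$\sum_tN_t=O(nT+Kp_{max}).$$

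The pieces are found within this time by advancing pointers along the breakpoint lists.

Build a balanced binary tree over the sorted distinct processing times, and identify each node with its set of leaves. The processing times in a piece form a disjoint union of $O(\log n)$ nodes, the *canonical nodes* of the piece. For two nodes $u$ and $v$, form a group consisting of:

- the pieces of the functions $g_i$ with $p_i\in v$ that have $u$ as a canonical node;
- the pieces of the functions $h_j$ with $p_j\in u$ that have $v$ as a canonical node.

Only nonempty groups are stored. Each piece lies in $O(\log^2n)$ groups, and a group contains at most one piece of each function.

For given $i$ and $j$, exactly one group contains pieces of both $g_i$ and $h_j$. Indeed, $u$ must be the canonical node containing $p_j$ of the piece of $g_i$ containing $p_j$, and $v$ is determined in the same way. Write these two pieces as $c_i+e_ix$ and $c'_j+e'_jx$. Within the group, (2) becomes

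$$c'_j<c_i+e_ip_j-p_ie'_j.\tag{6}$$

That is, the function $(x_1,x_2)\mapsto c_i+e_ix_1-p_ix_2$ covers the point $((p_j,e'_j),c'_j)$.

Run Algorithm 1 with $d=2$ in every group, with the stopping rule of (a), and take the best result for each $j$. The group sizes sum to $O(N_t\log^2n)$, and each exceptional arc is reported at most once. Lemma 2 gives the bound.

For $B$, process the times in decreasing order and sort the jobs $j$ by $\beta_j^t+B(j,t+p_j)$. Points and functions exchange roles, because $y<c+e\cdot x$ is the same as $-c<-y+x\cdot e$. □

### 3.1 Fixing variables

For given multipliers and a given incumbent, the fixing procedure of [10, Sect. 3.1] computes a threshold $\theta$. An arc survives if some source-sink path through it has reduced cost below $\theta$. For a pair arc this means

$$F(i,t)+\bar c_{ij}^t+B(j,t+p_j)<\theta.$$

**Proposition 5** *Under (4), if $R$ arcs survive, they can be listed in the time of Proposition 4 plus $O(R\log n)$ in case (a), or plus $O(R\log^2n)$ in case (b).*

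*Proof* Compute $F$ and $B$, and test the exceptional and non-pair arcs directly. Then repeat the forward scans. A point of $j$ now stops at the first reported $i$ with

$$F(i,t)+\alpha_i^t+\beta_j^t+B(j,t+p_j)\ge\theta.$$

By the ordering, no later non-exceptional arc of that scan survives. Every earlier report is an exceptional arc or a survivor. Each arc is reported at most three times, so Lemma 2 gives the bound. □

### 3.2 Cuts and branching

Assumption (4) determines how far these results reach into a branch-cut-and-price algorithm:

- Cuts and branching decisions on the variables $y_j^t$ change only $\beta$ and the costs of non-pair arcs. They create no exceptional arcs.
- A branching decision of [10] forbids some arcs entering one job. It creates at most $nT$ exceptional arcs.
- A homogeneous extended capacity cut [10] over a set $S$ has a coefficient $\gamma_t$ on arcs leaving $S$ at time $t$, and $\eta_t$ on arcs entering it. On a pair arc this equals $\gamma_t[i\in S]+\eta_t[j\in S]-(\gamma_t+\eta_t)[i,j\in S]$. A similar identity holds for $J\setminus S$. So the cut creates at most $\min\{|S|,n-|S|\}^2T$ exceptional arcs. We claim no gain when both $S$ and its complement are large.
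- Individual pair arcs fixed in earlier iterations stay excluded only if they are put in $E$. One can instead price implicitly until Proposition 5 returns a short list, and continue on that list.

## 4 Lower bounds for general costs

Both lower bounds come from one family of single machine instances. Simply hiding data in the interchange test is not enough for a reduction, because a removed arc can usually be replaced by the interchanged pair. We use a repeated job to block that replacement.

Let $N$ be a multiple of 6, $q=5N/6$ and $L=3N$. For $k=0,\dots,q-1$, let $X^k,Y^k,Z^k$ be integral $N\times N$ matrices with entries in $[-W,W]$, where $W\ge1$. A *negative triangle* is a tuple $(k,i,r,s)$ with $X^k_{ir}+Y^k_{rs}+Z^k_{si}<0$. There are $n=5N$ jobs:

- *openers* $b_r$ of length $L+r$ and *closers* $e_r$ of length $L-r$, for $1\le r\le N$;
- a job $a$ and jobs $u_1,\dots,u_N$, all of length $L$;
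- jobs $v_h$ of length $L+h$, for $|h|<N$.

The horizon is $T=6qL=15N^2=P$. Write $\langle k,c,o\rangle=(6k+c)L+o$ for the time with *block* $k$, *slot* $c$ and *offset* $o$. The *admissible* completion times are those in slot 1 for openers and those in slots 2 to 5 for $a$, $u_i$ and $v_h$, always with $1\le o\le N$. For closers they are the times $\langle k,6,0\rangle$.

Put $U=200Wq$ and $M=54qU$. Define $\varphi_j(C)=M$ if $C$ is not admissible for $j$. At admissible times, $\varphi_j$ is zero for openers, closers and $a$. Its other values at $\langle k,c,o\rangle$ are given below, where an entry of $Y^k$ with an index out of range is read as zero.

| | $c=2$ | $c=3$ | $c=4$ | $c=5$ |
|---|---|---|---|---|
| $u_i$ | $0$ | $-7W+2X^k_{io}+1$ | $-14W-2Z^k_{oi}$ | $-21W$ |
| $v_h$ | $0$ | $7W$ | $2Y^k_{o-h,o}$ | $7W$ |

The cost functions are

$$f_j(C)=\varphi_j(C)+\Phi(C)-\Phi(C-p_j),\qquad \Phi(C)=M(C+T)^3.$$

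The added term has first differences at least $3M$ and second differences at least $6M$, while $|\varphi_j|\le M$. So each $f_j$ is increasing and convex, and the shift rule leaves idle time only at the end of a path. The added terms telescope over consecutive jobs, so $\Delta$ may be computed from $\varphi$ alone.

Call a job sequence *proper* if it fills $[0,T]$ and all its completion times are admissible. Lengths lie in $[2N,4N]$ and offsets in $[0,N]$, so each job of a proper sequence advances exactly one slot. Each block therefore consists of an opener, four middle jobs and a closer.

**Lemma 3** *In a proper pseudo-schedule, a block that contains $a$ more than once has middle jobs of the form $(v_h,a,v_{h'},a)$ or $(a,u_i,v_h,a)$. For $t=\langle k,3,r\rangle$ and $1\le i,r,s\le N$,*

$$(u_i,v_{s-r})^t\in A\iff (k,i,r,s)\text{ is a negative triangle.}\tag{7}$$

*Moreover, a proper pseudo-schedule results from filling each block $k$ either with $(b_1,v_0,a,v_0,a,e_1)$ or with $(b_r,a,u_i,v_{s-r},a,e_s)$ for a negative triangle $(k,i,r,s)$.*

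*Proof* Consider two consecutive jobs of a proper sequence. If one is an opener or a closer, the interchange moves the first job to an inadmissible time. Then $\Delta\le63W-M<0$, and the arc is present.

Suppose instead that they are middle jobs in slots $c$ and $c+1$, and that one is $a$ and the other is $j\ne a$. Since $a$ has length $L$, the interchanged completion times are admissible. As $\varphi_a=0$ there, $a$ may precede $j$ if $\varphi_j$ decreases from slot $c$ to slot $c+1$, and may not if it increases. The reverse holds for $j$ preceding $a$. By the table, whatever the offsets:

- $u_i$ may always follow $a$, and may never precede it;
- $v_h$ may follow $a$ only for $c=3$, where it always may, and may precede $a$ exactly for $c\in\{2,4\}$.

Two copies of $a$ are never adjacent. They cannot occupy slots 2 and 4, since no job fits between them. Slots 3 and 5 give the first form in the statement, and slots 2 and 5 give the second.

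For the arc in (7), the table gives

$$\Delta=(2Y^k_{rs}-7W)-\big[(-14W-2Z^k_{si})-(-7W+2X^k_{ir}+1)\big]=2(X^k_{ir}+Y^k_{rs}+Z^k_{si})+1.$$

This proves (7). All arcs required by the last claim have now been shown to be present. □

**Proposition 6** *There are single machine instances with increasing convex costs, $T=P$ and arbitrarily large $n$, for which every network equivalent to $G$ has $\Omega(n^2T/\log^2n)$ arcs.*

*Proof* We adapt Nechiporuk's argument for rectifier networks (see [7]). Let $\sigma=\lceil3\log_2N\rceil$. A uniformly random matrix $Z\in\{-1,0\}^{N\times N}$ has at least $N^2/2$ entries $-1$ with probability at least $1/2$. It has a $\sigma\times\sigma$ submatrix of entries $-1$ with probability at most $N^{2\sigma}2^{-\sigma^2}<1/2$. Fix a matrix with the first property and without the second. Take $Z^k=Z$ and $X^k=Y^k=0$ for all $k$.

Consider a network equivalent to $G$ and one of the $qN$ times $t=\langle k,3,r\rangle$. For a vertex $w$, let $I(w)$ be the set of indices $i$ such that some path from the source to $w$ has last label $(u_i,t-L)$. Let $S(w)$ be the set of $s\in\{1,\dots,N\}$ such that some path from $w$ to the sink has first label $(v_{s-r},t)$. Joining two such paths and applying (7) shows that $Z=-1$ on $S(w)\times I(w)$. Hence $|I(w)|<\sigma$ or $|S(w)|<\sigma$.

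For each entry $Z_{si}=-1$, Lemma 3 provides a source-sink path with consecutive labels $(u_i,t-L)$ and $(v_{s-r},t)$. Every vertex $w$ between these two arcs has $i\in I(w)$ and $s\in S(w)$. If all these vertices have $|I(w)|<\sigma$, charge the entry to the arc labeled $(v_{s-r},t)$. Otherwise charge it to the arc of the path entering the first of them with $|I(w)|\ge\sigma$.

For a charged arc, either its label determines $i$ or its tail has $|I|<\sigma$. Likewise, either its label determines $s$ or its head has $|S|<\sigma$. So an arc receives at most $\sigma^2$ charges for time $t$.

No arc is charged for two times $t<t'$. A label determines the time. For an unlabeled arc, we could join the beginning of a path chosen for $t'$ to the end of a path chosen for $t$. A job would then start at $t$ after a job that completes at $t'$, which is impossible. Hence the network has at least $qN^3/(2\sigma^2)=\Omega(n^2T/\log^2n)$ arcs. □

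**Proposition 7** *Let $0<\delta\le1$. Suppose that pricing without cuts can be solved in $O(n^{2-\delta}T)$ time for increasing convex costs given by tables, with $T=P$ and arbitrary multipliers $\pi_j$. Then a triangle of negative weight in a graph with $\nu$ vertices and integral edge weights can be detected in $O(\nu^{3-3\delta/4})$ time.*

*Proof* We first decide by one pricing call whether the matrices contain a negative triangle. Give job $a$ the reward $\mu_a=5U$, each $u_i$ the reward $U$, and all other jobs the reward $0$. Set $\pi_j=\mu_j+\Gamma p_j$, where $\Gamma=\Phi(T)+18qM+1$. A path whose last job ends at time $C$ has reduced cost

$$D+\Phi(C)-\Phi(0)-\Gamma C,$$

where $D$ is the sum of $\varphi_j(C_j)-\mu_j$ over its job occurrences.

A path has at most $T/(2N)=9q$ jobs, and each contributes between $-6U$ and $M$ to $D$. So $|D|\le9qM$. Paths with $C=T$ exist by Lemma 3, and the choice of $\Gamma$ makes them cheaper than all others. Pricing therefore returns the minimum $D^*$ of $D$ over these paths.

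A path with an inadmissible completion has $D\ge M-54qU=0$. On a proper path, the values of $\varphi$ sum to at most $84Wq<U/2$ in absolute value. A block with at most one copy of $a$ earns a reward of at most $8U$. The two forms in Lemma 3 earn $10U$ and $11U$. The first form is available in every block, and the second exactly in the blocks with a negative triangle. Thus a negative triangle exists if and only if $D^*<-(10q+\tfrac12)U$.

Given a graph, choose $W$ so that its weights lie in $[-W/3,W/3]$, and give weight $W$ to loops and missing edges. Put $g=\lceil\nu^{1/4}\rceil$ and $N=6g^3$. Add isolated vertices and split the vertices into $g$ groups of size $N$. Each of the $g^3\le q$ ordered triples of groups defines the three matrices of one block. The remaining blocks get zero matrices. The cost tables have $O(N^3)$ entries, each polynomially bounded in $\nu$ and $W$. The total time is $O(N^{4-\delta})=O(\nu^{3-3\delta/4})$. □

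Negative triangle detection is subcubic-equivalent to all-pairs shortest paths [15]. Proposition 7 is only a reduction, while Proposition 6 is unconditional. The latter concerns networks, and says nothing about arbitrary extended formulations.

## 5 Conclusions

For piecewise linear costs with boundedly many pieces, the pair index of the arc-time-indexed formulation can be left implicit until cuts or branching decisions refer to it. For weighted tardiness, the same relaxation can be priced within a logarithmic factor of the time-indexed recursion. For fixed $m$, it can also be written with the same order of variables. With general convex costs, almost all of the factor $n$ in the network size is unavoidable.

Two questions remain open. We do not know whether weighted tardiness has equivalent networks of size $nT$, up to logarithmic factors, when both $m$ and the number of weights are large. We also do not know how to price faster in the presence of many extended capacity cuts over large sets. The practical gain over implementations that fix most arcs early has yet to be measured.
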